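# Exact Error Exponents for Concatenated DNA Storage Codes with a Variable Number of Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constant-rate concatenated DNA storage codes that store $M$ molecules, treat the inner code as a black box, and let the decoder decide when to stop reading, subject to an average of $cM$ reads. Each read suffers a sequencing error with probability $p$. For adversarial errors with $p\to0$, Ling, Weinberger and Scarlett gave an achievable error exponent that stays bounded as $c$ grows, and proved it optimal among index-based codes when $c$ is small. We determine the optimal exponent for every constant $c$. At normalized rate $R_0$, the smallest error probability is $p^{(\Delta+o(1))M}$, where
$$\Delta=\sum_{k\ge1}\big[\mathbb P(\mathrm{Poisson}(c)\ge k)-R_0\big]^+ .$$
The earlier exponent is the first term of this sum, while the whole sum grows linearly in $c$. The converse needs only a causal adversary, and it covers arbitrary multiset codewords and randomized decoders. We also find the exact exponent for uniformly random sequencing errors, and for fixed $p$ against a non-causal adversary who knows the (deterministic) decoder.

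## I. Introduction

A DNA storage system keeps data in an unordered pool of short molecules, which are read by random sampling and noisy sequencing; see [5] for a survey. Error exponents for this channel were studied for random codes in [4] and for concatenated codes in [2], [3]. In a concatenated code, an inner code protects each molecule and an outer code protects the pool. When the number of reads is fixed and proportional to the number $M$ of molecules, the optimal error probability of such codes is $e^{-\Theta(M)}$, and it is governed by the event that too few distinct molecules are sampled [2].

Ling, Weinberger and Scarlett [1] observed that a decoder which chooses when to stop can wait out this event. Suppose that it makes $cM$ reads on average, that the normalized rate is $R_0$, and that each read is corrupted by an adversary with probability $p=o(1)$. They attained error probability $p^{(\delta+o(1))M}$ with
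$$\delta=1-e^{-c}-R_0. \tag{1}$$
They also proved a matching converse for index-based codes and deterministic decoders when $\delta<ce^{-c}$. They asked what happens for larger $c$, whether those two restrictions can be removed, and what changes when the errors are random. We are not aware of later progress on these questions.

This paper answers all three. The starting point is that repeated reads of a molecule are further evidence for it. A wrong codeword can share about $R_0M$ molecules with the true one, and at worst these are the most frequently read ones. The evidence against it is then the total number of reads of the other $(1-R_0)M$ molecules. This total, divided by $M$, turns out to be the exact exponent.

### A. Contributions

Let $\Delta(c,R_0)$ be the sum in the abstract, and let the inner code have $M^\alpha$ molecules. All results concern the concatenated protocols of Section II, with constant $c$, $R_0$ and $\alpha>1$.

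- For $p\to0$, the optimal error probability is $p^{(\Delta(c,R_0)+o(1))M}$ under both adversaries of [1] (Theorems 5 and 6). This strictly improves on (1) whenever $\delta>ce^{-c}$, and the ratio of the two exponents is unbounded in $c$. Index-based codes with deterministic decoders attain this exponent, and no multiset code or randomized decoder does better.
- For uniformly random errors with $p\to p_0\in[0,1)$, the optimal error probability is $(pM^{1-\alpha})^{(\Delta(c(1-p_0),R_0)+o(1))M}$. Theorem 7 proves this for a family of models that interpolates between random and adversarial errors.
- For fixed $p$ and deterministic decoders, the optimal exponent against the strong adversary is the value of an explicit convex program (Theorem 8). At fixed $p$, the weak and strong adversaries can have different exponents (Proposition 10).
- When $\alpha>2$, the positive exponents in Theorems 5 and 8 are attained by Reed–Solomon codes in expected polynomial time (Proposition 9).

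The following remarks place these results among earlier work.

- The model is that of [1]. We also take three devices from the converses there: confusing two messages that agree on slightly fewer than $R_0M$ molecules, guessing those molecules at a cost of $2^{-M}$, and attacking only rarely so that the mean number of reads is unaffected.
- The greedy codebook and the counting of partial multisets come from [2], which also uses read multiplicities when the number of reads is fixed and super-linear. Repeating a test until it accepts is Forney's decision feedback scheme [9], and our efficient decoder uses his generalized minimum distance decoding [10].
- Poisson read counts also appear in capacity formulas for DNA storage [4], [8]. Work on coverage depth [6], [7] studies how many reads are needed for retrieval, rather than the optimal decay of the error probability under sequential stopping.

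## II. Problem Setup

### A. Concatenated Coding Based Class of Protocols

Molecules have length $L=\beta\log M$ and are taken from an inner code $\mathcal X$ of rate $R_{\rm in}$. Thus $|\mathcal X|=M^\alpha$ with $\alpha=\beta R_{\rm in}$. An inner decoder maps each sequenced molecule to an element of $\mathcal X$, which we call a *read*.

**Definition 1.** A *protocol* consists of an outer codebook and a decoder.

- The codebook assigns to each message $m\in\{1,\dots,J\}$ a multiset $A_m$ of $M$ elements of $\mathcal X$.
- The decoder sees the reads $Y_1,Y_2,\dots$ one at a time, stops after a number $N$ of its choosing, and outputs $\hat m$.

The codebook is *index-based* if $\mathcal X$ is partitioned into equal-sized sets $B_1,\dots,B_M$ and each $A_m$ has exactly one molecule in each $B_i$.

### B. Sampling, Sequencing, and Decoding

The message $m$ is uniformly random. List $A_m$ in any order as $X=(X_1,\dots,X_M)$, and call the elements of $[M]=\{1,\dots,M\}$ *labels*. Read $t$ has a *state* $F_t\in[M]\cup\{*\}$. The states are i.i.d. and independent of $(m,X)$, with
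$$\mathbb P(F_t=*)=p,\qquad \mathbb P(F_t=i)=\frac{1-p}{M}\quad(i\in[M]).$$
If $F_t=i$, then $Y_t=X_i$. If $F_t=*$, a *sequencing error* occurs and an adversary chooses $Y_t\in\mathcal X$. This is the model of [1], written without the unobserved sample that an error overwrites. We put $\overline N=\mathbb E[N]$ and $P_e=\mathbb P(\hat m\ne m)$.

### C. Scaling of Parameters

We fix $\alpha>1$, $R_0\in(0,1)$ and $c>0$, and let $M\to\infty$. We write $q=M^{\alpha-1}$, treated as an integer, and take $J=\lceil q^{R_0M}\rceil$ messages. The probability $p=p_M\in(0,1)$ converges to some $p_0\in[0,1)$, and we set $\lambda=c(1-p_0)$. The case treated in [1] is $p_0=0$.

Logarithms are natural and $[x]^+=\max\{x,0\}$. Sums over $k$ run over $k\ge1$. For a distribution $\nu$ on $\{0,1,\dots\}$, let $\bar\nu(k)=\sum_{j\ge k}\nu(j)$, and let $\mu(\nu)=\sum_k\bar\nu(k)$ be its mean. The Poisson distribution with mean $\lambda$ is $\pi_\lambda$.

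## III. Main Results

### A. Strong, Weak, and Diffuse Adversaries

Every adversary knows the codebook and the message, and may randomize. The first two models are those of [1].

**Assumption 2 (Strong adversary).** The decoder is deterministic. The adversary knows the decoder and the entire state sequence in advance.

**Assumption 3 (Weak adversary).** The adversary does not know the decoder or the future states. Its choice at time $t$ depends only on the message, the past, and its private randomness.

**Assumption 4 ($K$-diffuse adversary).** Let $K=K_M$ be an integer with $M\le K\le M^\alpha$. The adversary is weak, and for all $t$ and all $x\in\mathcal X$,
$$\mathbb P(Y_t=x\mid m,Y_1,\dots,Y_{t-1},F_t=*)\le 1/K.$$

For $K=M^\alpha$, each error must produce a uniformly random molecule. This is the random error model of [2].

### B. Statement of Main Results

Define
$$\Delta(\lambda,R_0)=\sum_k[\bar\pi_\lambda(k)-R_0]^+,\qquad g_k=\min\{R_0,\bar\pi_\lambda(k)\}. \tag{2}$$
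We abbreviate $\Delta(\lambda,R_0)$ to $\Delta$. Note that $\sum_kg_k=\lambda-\Delta$.

Our first two results settle the setting of [1]. All achievability statements hold for sufficiently large $M$, uniformly over adversaries and messages.

**Theorem 5 (Achievability).** Let $p\to0$. There is an index-based protocol with a deterministic decoder such that, under every strong adversary, $\overline N\le cM$ and
$$P_e\le p^{(\Delta(c,R_0)-o(1))M}.$$

**Theorem 6 (Converse).** Let $p\to0$. For every outer codebook, index-based or not, there is a weak adversary under which every decoder, deterministic or randomized, with $\overline N\le(c+o(1))M$ has
$$P_e\ge p^{(\Delta(c,R_0)+o(1))M}.$$

The next result covers random errors and allows $p_0>0$.

**Theorem 7 (Diffuse and random errors).** Suppose that $\theta:=pM/K\to0$.

(a) There is an index-based protocol such that $\overline N\le cM$ and $P_e\le\theta^{(\Delta-o(1))M}$ under every $K$-diffuse adversary.

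(b) For every outer codebook, there is a $K$-diffuse adversary under which every decoder, deterministic or randomized, with $\overline N\le(c+o(1))M$ has $P_e\ge\theta^{(\Delta+o(1))M}$.

When $p$ is fixed and the adversary is strong, unusual sampling and unusually many errors have comparable probabilities, and both enter the exponent. Let $d(a\|b)=a\log\frac ab-a+b$, let $D$ denote relative entropy, and define
$$G(\nu)=\sum_k[\bar\nu(k)-g_k]^+,\qquad I(\nu)=D(\nu\|\pi_\lambda)+d\big(c-\mu(\nu)\,\big\|\,cp\big),$$
$$E(c,R_0,p)=\inf\{I(\nu):G(\nu)\le cp\}. \tag{3}$$
Both $G$ and $I$ are convex and nonnegative on $\{\nu:\mu(\nu)\le c\}$. This set contains every feasible $\nu$, because
$$\mu(\nu)\le G(\nu)+\sum_kg_k\le c-\Delta. \tag{4}$$

**Theorem 8 (Fixed $p$, strong adversary).** Fix $p\in(0,1)$ and let $E=E(c,R_0,p)$.

(a) There is an index-based protocol such that $\overline N\le cM$ and $P_e\le e^{-(E-o(1))M}$ under every strong adversary.

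(b) Consider any outer codebook and deterministic decoder with $\overline N\le(c+o(1))M$ under all strong adversaries. Then $P_e\ge e^{-(E+o(1))M}$ under some strong adversary.

We add two complements.

**Proposition 9 (Efficient decoding).** If $\alpha>2$ and $\Delta>cp_0$, then Theorems 5, 7(a) and 8(a) hold with a Reed–Solomon outer code and an outer decoder whose expected running time is polynomial in $M$.

**Proposition 10 (Fixed $p$, weak adversary).** Fix $p$, and suppose that $R_0<\min\{1-e^{-\lambda},\frac{1-2p}{1-p}\}$. There is an index-based protocol with $N\le cM$ and $P_e\le e^{-\Omega(M)}$ under every weak adversary.

### C. Discussion and Numerical Evaluation

With $\delta>0$ as in (1), we have
$$\Delta(c,R_0)=\delta+[\delta-ce^{-c}]^++\Big[\delta-ce^{-c}-\tfrac{c^2}{2}e^{-c}\Big]^++\cdots.$$
Hence the exponent of [1] is optimal exactly when $\delta\le ce^{-c}$. For $R_0=1/2$, this range ends at $c\approx1.68$, and the exponents compare as follows.

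| $c$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Exponent $\delta$ of [1] | 0.132 | 0.365 | 0.450 | 0.493 | 0.500 |
| Optimal exponent $\Delta$ | 0.132 | 0.459 | 0.828 | 1.623 | 3.749 |

If $Q$ is the quantile function of $\pi_c$, then $\Delta(c,R_0)=\int_0^{1-R_0}Q(u)\,du$. Since $Q$ is nondecreasing with mean $c$, and $\int_0^1[c-Q]^+=\frac12\int_0^1|c-Q|\le\frac12\sqrt c$, we get
$$(1-R_0)c-\tfrac12\sqrt c\le\Delta(c,R_0)\le(1-R_0)c.$$
In contrast, $\delta<1-R_0$ for all $c$.

With a fixed number $cM$ of reads and $p\to0$, random and adversarial errors have the same exponent [2]. Theorem 7 shows that they differ when the number of reads is variable: random errors replace $\log\frac1p$ by $\log\frac1p+(\alpha-1)\log M$.

For fixed $p$, we have $E>0$ if and only if $\Delta>cp$. Indeed, $G(\pi_\lambda)=\Delta$ and $I(\pi_\lambda)=0$, so $E=0$ when $\Delta\le cp$. When $\Delta>cp$,
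$$0<d(\Delta\|cp)\le E\le\lambda+d(\Delta+cp\|cp).$$
The lower bound follows from (4). For the upper bound, take $\bar\nu(k)=g_k$; then $\nu(k)\le\pi_\lambda(k)$ for $k\ge1$, so $D(\nu\|\pi_\lambda)\le\lambda$. It follows that $E=\Delta(c,R_0)\log\frac1p+O(1)$ as $p\to0$, in agreement with Theorems 5 and 6.

Theorem 8(b) does not extend to weak adversaries. For $c=1$, $p=0.1$ and $R_0=0.55$, we have $\Delta\approx0.043<cp$ and so $E=0$, whereas Proposition 10 gives a positive exponent.

## IV. Achievability Proofs

One protocol proves Theorems 5, 7(a) and 8(a). We describe typical read counts in Section IV-A, give the protocol in Section IV-B, and then analyze it under each model.

### A. Typical Read Counts

Let $n=(c+o(1))M$ be an integer, and let $F=(F_1,\dots,F_n)$. For $f\in([M]\cup\{*\})^n$, let $n_i(f)$ and $n_*(f)$ count the occurrences of $i$ and $*$. Define
$$Z_k(f)=\#\{i\in[M]:n_i(f)\ge k\},\qquad u_k=\big[\lfloor\mathbb E Z_k(F)-M^{2/3}\rfloor\big]^+ .$$
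Then $\sum_kZ_k(f)=n-n_*(f)$. We call $f$ *typical* if $Z_k(f)\ge u_k$ for all $k$ and $|n_*(f)-np|\le M^{2/3}$. Let $\eta$ be the probability that $F$ is not typical.

**Lemma 11.** We have $\eta\le e^{-\Omega(M^{1/3})}$ and $\sum_k|u_k-M\bar\pi_\lambda(k)|=o(M)$. Moreover, if $r=(R_0+o(1))M$, then
$$\sum_k\big|\min\{r,u_k\}-Mg_k\big|=o(M),\qquad\sum_k[u_k-r]^+=(\Delta+o(1))M. \tag{5}$$

*Proof.* We use McDiarmid's inequality [12]. If a function of $n$ independent variables changes by at most $1$ when one variable changes, then a deviation of $x$ from its mean in a given direction has probability at most $e^{-2x^2/n}$. This applies to $n_*$ and to each $Z_k$. Since $u_k=0$ for $k>n$, we get $\eta\le(n+2)\exp(-2M^{4/3}/n)$.

For fixed $k$, we have $\mathbb EZ_k/M=\mathbb P(\mathrm{Bin}(n,\frac{1-p}M)\ge k)\to\bar\pi_\lambda(k)$, so $u_k/M\to\bar\pi_\lambda(k)$. Also $\sum_ku_k\le n(1-p)$. Therefore
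$$\sum_k\Big|\frac{u_k}M-\bar\pi_\lambda(k)\Big|\le2\sum_k\Big[\bar\pi_\lambda(k)-\frac{u_k}M\Big]^++\frac{n(1-p)}M-\lambda,$$
which tends to zero by dominated convergence.

The map $x\mapsto\min\{r,x\}$ is 1-Lipschitz, and $\sum_k|\min\{r/M,\bar\pi_\lambda(k)\}-g_k|\to0$ by dominated convergence. This gives the first part of (5). The second follows from $[u_k-r]^+=u_k-\min\{r,u_k\}$. ∎

### B. The Protocol

Let $n=\lfloor cM\rfloor-1$ and $w=\lceil\log_q(2^MJ)\rceil=(R_0+o(1))M$.

- **Codebook.** As in [2, Lemma 7], we greedily select index-based codewords with
$$|A_m\cap A_{m'}|\le w\qquad(m\ne m'). \tag{6}$$
Each selected word rules out at most $2^Mq^{M-w-1}$ of the $q^M$ candidates. We therefore obtain at least $2^{-M}q^{w+1}\ge J$ codewords.
- **Decoding.** The decoder works in rounds of $n$ reads. A codeword *passes* a round if, for every $k$, at least $u_k$ of its molecules appear at least $k$ times in that round. If some codeword passes, the decoder outputs the first such codeword. Otherwise it discards the reads and starts a new round.

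**Lemma 12.** Round $j$ is reached only if all earlier rounds have atypical state sequences. Consequently, $\overline N\le cM$ for large $M$.

*Proof.* In a typical round, the error-free reads alone make the true codeword pass. Hence $\overline N\le n\sum_{j\ge1}\eta^{j-1}=n/(1-\eta)\le n+1$. ∎

**Lemma 13.** If a wrong codeword passes a round with state sequence $f$, then
$$\sum_k\big[Z_k(f)-\min\{w,u_k\}\big]^+\le n-\sum_ku_k. \tag{7}$$

*Proof.* Let $L_k$ be the set of molecules appearing at least $k$ times in the round, so that $\sum_k|L_k|=n$. The set $L_k$ contains $u_k$ molecules of the wrong codeword and $Z_k(f)$ molecules of the true one. By (6), these two subsets share at most $\min\{w,u_k\}$ elements. Thus
$$|L_k|\ge u_k+[Z_k(f)-\min\{w,u_k\}]^+ .$$
Summing over $k$ proves the claim. ∎

Condition (7) involves only the states, and different rounds have independent states. By Lemmas 12 and 13, every strong adversary therefore has
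$$P_e\le\frac{\mathbb P(F\text{ satisfies (7)})}{1-\eta}. \tag{8}$$

### C. Proof of Theorem 5 (Vanishing $p$)

Dropping the positive parts in (7) and applying (5) gives
$$n_*(f)\ge\sum_k[u_k-w]^+=(\Delta+o(1))M.$$
For any integer $b\ge0$, a union bound gives $\mathbb P(n_*(F)\ge b)\le2^np^b$. Since $p\to0$, we have $2^n=p^{-o(M)}$ and $\lambda=c$. The theorem follows from (8). ∎

### D. Proof of Theorem 7(a) (Diffuse Errors)

We may assume $\Delta>0$. Set $b=\sum_k[u_k-w-1]^+=(\Delta+o(1))M$. A union bound over all wrong codewords would be too costly, so we use the fact that $w+1$ molecules determine a codeword.

Fix $m$, condition on the reads of earlier rounds, and write $Y_1,\dots,Y_n$ for the reads of the current round. Suppose that $A\ne A_m$ passes. Define
$$S=A\cap A_m,\qquad T=\{t:Y_t\in A\setminus A_m\},\qquad C_\tau=S\cup\{Y_t:t\in T,\ t\le\tau\}.$$
We have $|C_0|\le w$. Since $b>0$ and $A$ passes, we also have $|C_n|>w+1$. Let $\tau$ be the first time with $|C_\tau|=w+1$. By (6), $A$ is the only codeword containing $C_\tau$.

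For every $k$, at least $[u_k-w-1]^+$ molecules of $A\setminus C_\tau$ appear at least $k$ times. Hence at least $b$ reads lie in $A\setminus C_\tau$. All of them occur at times in $T$ after $\tau$.

Now fix any triple $(S,T,\tau)$ with $S\subseteq A_m$, $T\subseteq[n]$, and at least $b$ elements of $T$ after $\tau$. If $C_\tau$ has $w+1$ elements and lies in a codeword $A$, then $A$ is a function of $Y_1,\dots,Y_\tau$. A later read can fall in $A\setminus A_m$ only through a sequencing error, so it does so with conditional probability at most $pM/K=\theta$. The probability that this happens at all times in $T$ after $\tau$ is at most $\theta^b$.

There are at most $n2^{M+n}$ triples. Summing over them, and over rounds using Lemma 12, gives
$$P_e\le\frac{n2^{M+n}\theta^b}{1-\eta}=\theta^{(\Delta-o(1))M}.\qquad∎$$

### E. Proof of Theorem 8(a) (Fixed $p$)

The *profile* $\nu_f$ of a state sequence $f$ is the empirical distribution of $n_1(f),\dots,n_M(f)$. Thus $\bar\nu_f(k)=Z_k(f)/M$.

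**Lemma 14.** Fix $p$ and let $n=(c+o(1))M$. There are $e^{o(M)}$ possible profiles. Uniformly over those with $\mu(\nu)\le c$,
$$\mathbb P(\nu_F=\nu)=e^{-MI(\nu)+o(M)}.$$

*Proof.* A profile with $\ell$ support points has $\ell(\ell-1)/2\le n$, so $\ell=O(\sqrt M)$. Hence there are $e^{O(\sqrt M\log M)}$ profiles.

Take $M$ Poisson variables of mean $\lambda$ and one of mean $cpM$, all independent. Conditioned on their sum being $n$, they have the law of $(n_1(F),\dots,n_M(F),n_*(F))$. Therefore
$$\mathbb P(\nu_F=\nu)=\Bigg(M!\prod_{j\ge0}\frac{\pi_\lambda(j)^{M\nu(j)}}{(M\nu(j))!}\Bigg)\cdot\frac{\pi_{cpM}(n-M\mu(\nu))}{\pi_{cM}(n)}.$$
By Stirling's formula, the first factor is $\exp(-MD(\nu\|\pi_\lambda)+O(\ell\log M))$. The numerator of the second factor is $\exp(-Md(n/M-\mu(\nu)\|cp)+O(\log M))$, and its denominator is $e^{-o(M)}$. The claim follows because $d(\cdot\|cp)$ is uniformly continuous on bounded intervals. ∎

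Let $f$ satisfy (7). By Lemma 11, $G(\nu_f)\le cp+\epsilon_M$ for some positive $\epsilon_M\to0$ that does not depend on $f$. Also $\mu(\nu_f)\le n/M\le c$.

Let $\nu_0$ be the point mass at zero, so that $G(\nu_0)=0$ and $I(\nu_0)<\infty$. Put $\xi=\epsilon_M/(cp+\epsilon_M)$. By convexity, $(1-\xi)\nu_f+\xi\nu_0$ is feasible in (3), and so
$$E\le I(\nu_f)+\xi I(\nu_0)=I(\nu_f)+o(1).$$
Summing over profiles with Lemma 14 and applying (8) completes the proof. ∎

### F. Proof of Proposition 9 (Efficient Decoding)

The preceding proofs use only (6) and two properties of the decoder: it stops in every typical round, and it outputs only codewords that pass. It therefore suffices to compute a short list that contains the true codeword in every typical round, and to test only the listed codewords.

Let $q'\in(q/2,q]$ be a power of two. Since $\alpha>2$, we have $q'\ge M$ for large $M$. The Reed–Solomon code of length $M$ and dimension $w+1$ over $\mathbb F_{q'}$ has at least $J$ words and satisfies (6). Its errors-and-erasures decoder runs in polynomial time. It succeeds whenever the numbers $a$ of correct and $e$ of wrong unerased symbols satisfy $a-e>w$.

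For each $i$, select a most frequently read molecule of $B_i$, and let $\gamma_i\ge0$ be its lead over the runner-up. For each $k\le k_0:=\#\{j\ge1:\bar\pi_\lambda(j)>R_0\}$, erase the positions with $\gamma_i<k$ and decode. The outputs form the list. Let $a_k$ and $e_k$ be the numbers of correct and wrong unerased symbols in attempt $k$.

Give $\gamma_i$ a plus sign if the selected molecule is correct and a minus sign otherwise. If $v_i$ sequencing errors land in $B_i$, this signed lead is at least $n_i(f)-v_i$. Position $i$ therefore contributes at least $\min\{n_i(f),k_0\}-v_i$ to $\sum_{k\le k_0}(a_k-e_k)$. For typical $f$, we obtain
$$\sum_{k\le k_0}(a_k-e_k-w)\ge\sum_{k\le k_0}(Z_k(f)-w)-n_*(f)\ge(\Delta-cp_0-o(1))M>0.$$
So some attempt returns the true codeword. The expected number of rounds is $1+o(1)$. ∎

### G. Proof of Proposition 10 (Fixed $p$, Weak Adversary)

We list decode a prefix and let the remaining reads choose from the list, a strategy also used for causal channels in [11]. Choose $c_1<c$ and $\rho>R_0$ with $\rho<1-e^{-c_1(1-p)}$ and $(1-p)(1-\rho)>p$. Let $n'=\lfloor c_1M\rfloor$.

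Draw $2J$ index-based words independently and uniformly. A given set of $O(M)$ molecules contains at least $\rho M$ molecules of one such word with probability at most $e^{O(M)}q^{-\rho M}$. This has two consequences.

- The expected fraction of words that share at least $\rho M$ molecules with another word tends to zero.
- The probability that some sequence of $n'$ reads contains at least $\rho M$ molecules from each of $\ell$ words is at most $M^{\alpha n'}\big(e^{O(M)}q^{-(\rho-R_0)M}\big)^\ell$. This tends to zero for a large constant $\ell$.

Deleting half of the words thus gives a codebook in which neither event occurs.

The decoder lists the codewords with at least $\rho M$ molecules among the first $n'$ reads. There are fewer than $\ell$ of them. By McDiarmid's inequality, they include $A_m$ except with probability $e^{-\Omega(M)}$. The decoder then outputs the listed codeword that contains the most of the next $\lfloor(c-c_1)M\rfloor$ reads.

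Let $A\ne A_m$ be listed. Given the past, each of these reads lies in $A_m\setminus A$ with probability at least $(1-p)(1-\rho)$, and in $A\setminus A_m$ with probability at most $p$. By the Azuma–Hoeffding inequality, $A$ ties with or beats $A_m$ with probability $e^{-\Omega(M)}$. A union bound over the list completes the proof. ∎

## V. Converse Proofs

Section V-A introduces a coupling of two messages and states the lemma shared by all our converses. Section V-B treats the strong adversary, Section V-C proves the lemma, and Section V-D treats weak and diffuse adversaries.

### A. Further Notation and Definitions

Fix any outer codebook. From now on, $X$ is a uniformly random ordering of $A_m$. This does not affect the law of the reads.

Let $h=h_M\to\infty$ with $h\le\log M$, and set
$$s=\lfloor(R_0-h^{-1/2})M\rfloor=(R_0-o(1))M.$$
A molecule is *heavy* in $A_m$ if its multiplicity exceeds $h$. Let $H(m)$ record the heavy molecules of $A_m$ and their multiplicities.

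**Definition 15.** Let $S\subseteq[M]$ with $|S|=s$, and write $X_S=(X_i)_{i\in S}$. An *$S$-twin* of $(m,X)$ is a pair $(m',X')$ drawn afresh from the conditional law of $(m,X)$ given $(X_S,H(m))$.

For each fixed $S$, the pairs $(m,X)$ and $(m',X')$ are exchangeable. They satisfy $X'_S=X_S$ and $H(m')=H(m)$.

**Lemma 16.** For large $M$, every codebook and every $S$ of size $s$ satisfy $\mathbb P(m'=m)\le e^{-M}$.

We also use the following form of Markov's inequality. For an integer $n$,
$$\mathbb E[N]\le n\quad\Longrightarrow\quad\mathbb P(N\le n)\ge\frac1{n+1}. \tag{9}$$

### B. Proof of Theorem 8(b) (Converse Under a Strong Adversary)

Take $h=\log M$. Let $n=(c+o(1))M$ be an integer that bounds $\overline N$ under all strong adversaries.

**The adversary.** A *completion* of $(X,F)$ is a sequence $y\in\mathcal X^n$ with $y_t=X_{F_t}$ whenever $F_t\ne*$. We call the triple $(m,X,F)$

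- *safe* if, on every completion, the decoder stops within $n$ reads and outputs $m$;
- *vulnerable* if, on some completion, the decoder stops within $n$ reads and does not output $m$.

On a vulnerable triple, the adversary forces an error. On a triple that is neither safe nor vulnerable, some completion makes the decoder continue beyond $n$ reads, and the adversary chooses it. Its other choices are arbitrary. By (9),
$$P_e\ge\mathbb P(\text{vulnerable}),\qquad\mathbb P(\text{safe})+\mathbb P(\text{vulnerable})\ge\frac1{n+1}.$$
If $\mathbb P(\text{vulnerable})\ge\frac1{2(n+1)}$, we are done. So assume that $\mathbb P(\text{safe})\ge\frac1{2(n+1)}$.

**The target profile.** Fix $\epsilon>0$. There is a finitely supported $\nu$ with $G(\nu)<cp$ and $I(\nu)\le E+\epsilon$. To obtain it, start from a nearly optimal feasible distribution and move its mass above a large cutoff to zero. This does not increase $G$, and it changes $I$ by an arbitrarily small amount. Then mix in a small multiple of $\nu_0$.

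Let $z_k=\lfloor M\bar\nu(k)\rfloor$, and let $\nu_M$ be the distribution with tails $z_k/M$. Then $\mu(\nu_M)\le\mu(\nu)<c$ and $I(\nu_M)\to I(\nu)$.

**Coupling two state sequences.** Draw $F$ conditioned on being typical. Order the labels as $i_1,\dots,i_M$ by decreasing $n_i(F)$, breaking ties uniformly at random, and set $S=\{i_1,\dots,i_s\}$. Give label $i_j$ the target count $b(i_j)=\#\{k:z_k\ge j\}$. Then
$$b(i_j)\ge k\iff j\le z_k,\qquad n_{i_j}(F)\ge k\iff j\le Z_k(F). \tag{10}$$
Starting from the all-$*$ sequence, we build a sequence $F'$ in which each label $i$ occurs $b(i)$ times:

1. For each $i\in S$, copy a uniformly random set of $\min\{n_i(F),b(i)\}$ occurrences of $i$ from $F$, keeping their positions.
2. Place all occurrences that are still missing, by a uniformly random injection, into the positions where $F$ equals $*$.

By (10), the first step places $\sum_k\min\{s,Z_k(F),z_k\}$ occurrences. By typicality and (5), the number still missing is at most
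$$\sum_k[z_k-\min\{s,u_k\}]^+\le(G(\nu)+o(1))M.$$
Since $n_*(F)=(cp+o(1))M$ and $G(\nu)<cp$, the second step is possible for large $M$. The resulting $F'$ has profile $\nu_M$, and
$$F_t\ne*\ \text{ and }\ F'_t\ne*\quad\Longrightarrow\quad F_t=F'_t\in S. \tag{11}$$

The law of $F$ and the construction are both symmetric under permutations of the times and of the labels. These permutations act transitively on the sequences with profile $\nu_M$, so $F'$ is uniform on those sequences. This is also the law of an i.i.d. state sequence conditioned on having profile $\nu_M$.

**Coupling two messages.** Draw $(m,X)$ independently of $(F,S,F')$, and let $(m',X')$ be an $S$-twin. For every value of $(F,S,F')$, the twin has the same law as $(m,X)$. Thus $(m',X',F')$ is distributed as the original triple conditioned on the profile being $\nu_M$.

With probability at least $\frac1{2(n+1)}-\eta-e^{-M}\ge\frac1{4(n+1)}$, the triple $(m,X,F)$ is safe and $m'\ne m$. By (11) and $X_S=X'_S$, the pairs $(X,F)$ and $(X',F')$ have a common completion. On this event the decoder outputs $m$ on that completion, so $(m',X',F')$ is vulnerable. Returning to the original experiment and applying Lemma 14, we get
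$$P_e\ge\frac{\mathbb P(\nu_F=\nu_M)}{4(n+1)}\ge e^{-(E+\epsilon+o(1))M}.$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

### C. Proof of Lemma 16 (A Twin Has a Different Message)

Let $V$ consist of $H(m)$ and the multiset of entries of $X_S$. Given $m$ and $V$, the vector $X_S$ is a uniformly random ordering of that multiset. Hence the conditional law of $m$ given $(X_S,H(m))$ depends only on $V$. Using $\mathbb P(m=a,V=v)\le1/J$, we obtain
$$\mathbb P(m'=m)=\sum_v\sum_a\mathbb P(m=a,V=v)\,\mathbb P(m=a\mid V=v)\le\frac{\#\{\text{values of }V\}}J.$$

The number of multisets of size $s$ is
$$\binom{M^\alpha+s-1}s\le(2eM^\alpha/s)^s=q^se^{O(M)}.$$
A codeword has at most $M/h$ heavy molecules, so $H(m)$ takes at most $(M^{\alpha+1}+1)^{M/h}$ values. Since $h\le\log M$, it follows that
$$\mathbb P(m'=m)\le\exp\Big(-(\alpha-1)\frac{M\log M}{\sqrt h}+O\Big(\frac{M\log M}h\Big)\Big).$$
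This is at most $e^{-M}$ for large $M$, because $h\to\infty$ and $\log M/\sqrt h\ge\sqrt{\log M}$. ∎

### D. Proof of Theorems 6 and 7(b) (Converse Under a Weak Adversary)

Theorem 6 follows from Theorem 7(b) with $K=M$ and $p_0=0$, so we prove the latter. Take $h=\min\{\log M,\log\frac1\theta\}$ and $\kappa=\theta/(2h)$. Then $\kappa=\theta^{1+o(1)}$, and $\kappa\le1$ for large $M$.

**The adversary.** Let $U$ be the uniform distribution on $\mathcal X$. For each message $a$, let $U_a$ be the uniform distribution on a fixed set of $K$ molecules that includes all molecules of $A_a$. Before the first read, the adversary selects one of two modes.

- With probability $1-1/M$ it is *passive*. It draws every replacement independently from $U$.
- With probability $1/M$ it is *active*. It draws a random ordering of the stored codeword, a uniformly random $S\subseteq[M]$ of size $s$, and an $S$-twin. If the twin has message $a$, it draws every replacement independently from $\frac12(U+U_a)$.

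This adversary is $K$-diffuse and does not depend on the decoder.

**The passive mode.** Write $\mathbb E_0$ for expectation in the passive mode. Since $\mathbb E_0[N]\le\overline N/(1-1/M)$, there is an integer $n=(c+o(1))M$ with $\mathbb E_0[N]\le n$. For $y\in\mathcal X^n$, let $\phi_a(y)$ be the probability that the decoder, when fed $y$, stops within $n$ reads and outputs $a$.

We may assume that $P_e<\frac1{4(n+1)}$, as otherwise we are done. The error probability in the passive mode is then less than $\frac1{2(n+1)}$. With $Y=(Y_1,\dots,Y_n)$, inequality (9) gives
$$\mathbb E_0[\phi_m(Y)]\ge\frac1{2(n+1)}. \tag{12}$$

**The active mode.** By exchangeability, we may denote the stored pair by $(m',X')$ and the adversary's twin by $(m,X)$. Let $P_a(x)$ be the multiplicity of $x$ in $A_a$ divided by $M$. Given $S$ and the two pairs, the reads are i.i.d. with law
$$W=(1-p)P_{m'}+\tfrac p2U_m+\tfrac p2U.$$
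We claim that for every $x\in\mathcal X$,
$$W(x)\ge\frac{1-p}M\sum_{i\in S}\mathbf 1\{X_i=x\}+\kappa\,\frac{1-p}M\sum_{i\notin S}\mathbf 1\{X_i=x\}+\frac p2U(x). \tag{13}$$
If $x$ is heavy in $A_m$, then $P_{m'}(x)=P_m(x)$, and $(1-p)P_{m'}(x)$ is at least the sum of the first two terms. If $x$ is not heavy, then $(1-p)P_{m'}(x)$ is at least the first term, because $X'_S=X_S$. In this case the second term vanishes unless $x\in A_m$, and then it is at most $\kappa h/M=p/(2K)=\frac p2U_m(x)$. This proves (13).

The right side of (13) is the passive law of a read from $(m,X)$, with the states reweighted. States in $S$ have weight $1$, the other labels have weight $\kappa$, and $*$ has weight $\frac12$. Multiplying (13) over the $n$ reads and expanding the product gives
$$\mathbb P(\text{error}\mid\text{active})\ge\mathbb E\Big[\mathbf 1\{m'\ne m\}\,\phi_m(Y)\,2^{-n_*(F)}\,\kappa^{\sum_{i\notin S}n_i(F)}\Big]. \tag{14}$$
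On the right, $(m,X,F,Y)$ follows the passive experiment, $S$ is uniform and independent of it, and $m'$ is the message of an $S$-twin of $(m,X)$.

**Restricting to the most sampled labels.** Let $S(F)$ consist of the $s$ labels with the largest $n_i(F)$, with ties broken by a fixed rule. For typical $F$, equation (5) gives
$$\sum_{i\notin S(F)}n_i(F)=n-n_*(F)-\sum_k\min\{s,Z_k(F)\}\le\Big(\lambda-\sum_kg_k+o(1)\Big)M=(\Delta+o(1))M.$$

The event $S=S(F)$ has probability $\binom Ms^{-1}\ge2^{-M}$ and is independent of $(m,X,F,Y)$. Moreover, Lemma 16 holds conditionally on any value of $(F,S)$. We restrict (14) to the event that $S=S(F)$ and $F$ is typical, and apply (12). Including the probability $1/M$ of the active mode, we obtain
$$P_e\ge\frac{2^{-M-n}}M\,\kappa^{(\Delta+o(1))M}\Big(\frac1{2(n+1)}-\eta-e^{-M}\Big)=\theta^{(\Delta+o(1))M},$$
where the last step uses $\theta\to0$ and $\kappa=\theta^{1+o(1)}$. ∎

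## VI. Conclusion

For concatenated codes with a variable number of reads and $p\to0$, the optimal error exponent is $\Delta(c,R_0)$ at every constant coverage depth, under both adversaries of [1]. Index-based codes attain it. The same function determines the exponent for random errors, and the convex program (3) determines it for fixed $p$ under the strong adversary.

We have not determined the exponent for fixed $p$ under the weak adversary, which can exceed (3) by Proposition 10. Our converses also apply only to decoders that see the outputs of the inner decoder. It remains open how much is gained by decoding the raw sequencing outputs jointly.
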